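# The level of the fractional Dickey-Fuller test: exact validity and its sharp limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensalma and Bentarzi test $d\ge d_0$ against $d<d_0$ by applying the Dickey-Fuller statistics to $(1-L)^{d_0-1}y_t$. The test rests on the assertion that $d=d_0$ is least favorable. We ask whether this is true at a given sample size, for Gaussian innovations. In a first step, we prove it for the normalized bias test at the usual 5% and 10% critical values, for every $n\ge130$. In a second step, we show for both statistics that the rejection probability is not monotone in $d$: it has a second peak far inside the null, whose shape we compute. For large $n$, the assertion therefore holds exactly at levels above a sharp threshold $\kappa(6n^3\log n)^{-1/4}$ and fails below it. The constant $\kappa$ is $1/(4\pi)$ for the $t$-test and $108^{-1/4}/\pi$ for the normalized bias test. Finally, we show that on almost every long sample some true null hypothesis is rejected.

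## 1 Introduction

Fractionally integrated processes embed the $I(0)$ and $I(1)$ models in a family indexed by a real memory parameter $d$. The behavior of the Dickey-Fuller test [3] on this family has been studied for a long time. Sowell [13] obtained the limit laws of its statistics for $1/2<d<3/2$, and Diebold and Rudebusch [4] studied its power by simulation. The limit theory was extended to more general errors by Wang, Lin and Gulati [14] and by Peligrad and Sang [11], and to tempered processes by Sabzikar and Surgailis [12]. Dolado, Gonzalo and Mayoral [5] changed the regressor to suit fractional alternatives. Hualde and Nielsen [7] survey the subject.

Bensalma and Bentarzi [2] (henceforth BB) turned Sowell's results into a test of the composite hypothesis $d\ge d_0$, called the $F$-$DF$ test. It uses the ordinary Dickey-Fuller tables, on the ground that
$$\sup_{d\ge d_0}P_d(\text{reject})=P_{d_0}(\text{reject}).\tag{1.1}$$
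BB support (1.1) by simulations and by limits taken with $d$ fixed. Such limits do not control a supremum over $d$, a distinction familiar in autoregression (Mikusheva [10]). To our knowledge, (1.1) has been neither proved nor disproved for the sample sizes used in practice.

In this paper we determine when (1.1) holds as an exact equality. There are four main points.

1. For the normalized bias statistic, it holds at the 5% and 10% critical values whenever $n\ge130$.
2. For both statistics and large $n$, it holds on any bounded part of the null.
3. On the whole null, it holds above an explicit level of order $n^{-3/4}(\log n)^{-1/4}$ and fails below it.
4. It has no sample-by-sample counterpart: lowering $d_0$ can turn an acceptance into a rejection.

Section 2 describes the test. Section 3 gives the finite-sample result, and Section 4 the second peak and the threshold. Section 5 treats sequential testing, and Section 6 concludes. The longer proofs are in three appendices.

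## 2 Fractional Dickey-Fuller testing: the BB approach

### 2.1 Hypotheses and the auxiliary regression model

Let $L$ be the lag operator, $\Delta=1-L$, and
$$\Delta^{-a}=\sum_{j\ge0}\pi_j(a)L^j,\qquad \pi_j(a)=\frac{a(a+1)\cdots(a+j-1)}{j!},$$
with $\pi_j=0$ for $j<0$. As in BB's formula for generating samples, all series vanish for $t\le0$, so these operators are $n\times n$ triangular matrices. The data generating process is
$$\Delta^dy_t=u_t,\qquad t=1,\dots,n,\tag{2.1}$$
where the $u_t$ are i.i.d. $N(0,\sigma^2)$. The statistics are scale invariant, so we take $\sigma=1$.

To test $H_0:d\ge d_0$ against $H_1:d<d_0$, put
$$\delta=d-d_0,\qquad x=\Delta^{d_0-1}y=\Delta^{-1-\delta}u,\qquad \eta=\Delta x=\Delta^{-\delta}u,$$
and regress $\eta_t$ on $x_{t-1}$. Let $\hat\rho_n$ be the slope, $Z_1=n\hat\rho_n$, and $Z_2$ the $t$-ratio, with the residual sum of squares divided by $n$.

Test $i$ ($i=1,2$) rejects when $Z_i<-c$. Its rejection probability depends on $(d,d_0)$ only through $\delta$, and is denoted by $\Pi_i(\delta)$. The *nominal level* is $\alpha=\Pi_i(0)$. Thus $-c$ is the finite-sample $\alpha$-quantile of $Z_i$ for a Gaussian random walk. The *true level* is $\sup_{\delta\ge0}\Pi_i(\delta)$.

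### 2.2 The rejection regions

Write $X=\|Lx\|$ and $Y=\|\eta\|$ for the Euclidean norms. Since $2\langle Lx,\eta\rangle=x_n^2-Y^2$,
$$\hat\rho_n=\frac{x_n^2-Y^2}{2X^2},\qquad Z_2=\frac{\sqrt n\,R}{\sqrt{1-R^2}},\qquad R=\frac{x_n^2-Y^2}{2XY}.\tag{2.2}$$
For $c>0$, test $i$ therefore rejects if and only if
$$F:=\frac{x_n^2}{Y^2}+\Big(\frac{gX^2}{Y^2}\Big)^{1/i}<1,\qquad 
g=\begin{cases}2c/n,&i=1,\\ 4c^2/(n+c^2),&i=2.\end{cases}\tag{2.3}$$

## 3 Fractional Dickey-Fuller testing: the level in finite samples

**Theorem 1.** *Let $y$ be generated by (2.1).*

1. *If $n\ge3$ and $\delta\ge1$, then $P_\delta(\hat\rho_n<0)\le 1/\sqrt{\pi(n-2)}$.*
2. *If $n\ge130$, $5\le c\le n/8$ and $0\le\delta\le1$, then $\Pi_1(\delta)\le\Pi_1(0)$.*

*Consequently, for such $n$ and $c$, the test based on $Z_1$ satisfies (1.1) whenever $\alpha\ge1/\sqrt{\pi(n-2)}$.*

**Proof.** See Appendix 1. ∎

**Example 1.** For $n\ge100$, the tabulated 10%, 5% and 1% critical values of $Z_1$ lie between $-13.8$ and $-5.6$ (Fuller [6]). The true and nominal levels are thus equal at 10% and 5% for every $n\ge130$, and at 1% for every $n\ge3186$.

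## 4 Size of the $F$-$DF$ test over the whole null

### 4.1 Shape of the rejection probability

In this section $A\ge1$ is fixed and $\alpha=\alpha_n$ is any sequence with
$$n^{-A}\le\alpha_n\le1/2.\tag{4.1}$$
Since the sequence is arbitrary, the results are uniform over this range of levels.

**Lemma 1.** *For both tests and large $n$, we have $c>0$, and $ng/\log(1/\alpha_n)$ is bounded away from $0$ and $\infty$. If $\alpha_n\to0$, this ratio tends to $8$.*

**Theorem 2.** *Assume (2.1) and (4.1), and let $i\in\{1,2\}$.*

1. *For each $D<\infty$ and all large $n$, $\Pi_i(\delta)<\alpha_n$ for every $\delta\in(0,D]$.*
2. *For every sequence $\delta_n\to\infty$,*
$$2\pi n g^{1/4}\,\Pi_i(\delta_n)=h_i\Big(\frac{\delta_n}{n\sqrt g}\Big)+o(1),\qquad h_i(s)=\sqrt{\frac{(1-s^{-2/i})_+}{s}}.\tag{4.2}$$

**Proof.** See Appendix 2, which also proves Lemma 1. ∎

The function $h_i$ vanishes on $(0,1]$. Its maximum is $h_1(\sqrt3)=\sqrt2\,3^{-3/4}$ for the first test and $h_2(2)=1/2$ for the second. Hence the power function is not monotone for large $n$. At a fixed level it falls, and then rises again to a height of order $n^{-3/4}$ when $d-d_0$ is of order $\sqrt n$.

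The reason is that a series integrated to a high order is dominated by its last $n/\delta$ observations. If the final value $x_n$ happens to be near zero, these observations form a single hump. The regression reads a narrow enough hump as mean reversion.

### 4.2 The true level

Define
$$\kappa_1=\frac1{108^{1/4}\,\pi},\qquad \kappa_2=\frac1{4\pi},\qquad \alpha^*_{n,i}=\frac{\kappa_i}{(6n^3\log n)^{1/4}}.$$

**Theorem 3.** *Under (2.1) and (4.1),*
$$\sup_{\delta\ge0}\Pi_i(\delta)=\max\{\alpha_n,\beta_n\},\qquad\text{where }\ \beta_n\sim\frac{\kappa_i}{ng^{1/4}}.\tag{4.3}$$
*For each $\epsilon\in(0,1)$ and all large $n$, the equality (1.1) is true if $\alpha_n\ge(1+\epsilon)\alpha^*_{n,i}$ and false if $\alpha_n\le(1-\epsilon)\alpha^*_{n,i}$.*

**Proof.** By the first part of Theorem 2, there is a sequence $D_n\to\infty$ with $D_n\le n^{1/4}$ such that $\Pi_i<\alpha_n$ on $(0,D_n]$. Put $\beta_n=\sup_{\delta\ge D_n}\Pi_i(\delta)$. By Lemma 1, $D_n=o(n\sqrt g)$. So (4.2) gives $2\pi ng^{1/4}\beta_n\to\max h_i$, which is (4.3).

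In particular $\beta_n\to0$, so it remains to consider subsequences on which $\alpha_n\to0$. There, Lemma 1 gives
$$\alpha_n/\beta_n\sim \kappa_i^{-1}n^{3/4}\,\alpha_n\{8\log(1/\alpha_n)\}^{1/4}.$$
The right side is increasing in $\alpha_n$, and it tends to $1\pm\epsilon$ when $\alpha_n=(1\pm\epsilon)\alpha^*_{n,i}$. ∎

**Example 2.** For the $t$-test, $\alpha^*_{n,2}$ is about 0.19%, 0.11% and 0.05% at $n=50$, $100$ and $250$. These are values of an asymptotic formula, not finite-sample bounds. They suggest that conventional levels are safe, but that a Dickey-Fuller $p$-value such as $10^{-5}$ is not a valid $p$-value for $d\ge d_0$.

## 5 Application to sequential testing

BB plot $1+\hat\rho_n$ against $d_0$ for one sample and find it flat at $1$ for $d_0\le d$. They also propose to locate $d$ by repeating the test upward or downward in $d_0$. The flat part of that curve does not extend over all $d_0\le d$.

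**Theorem 4.** *Let $y_1,y_2,\dots$ be generated by (2.1). Almost surely, the power series $\mathcal U(s)=\sum_{l\ge0}u_{l+1}s^l$ has infinitely many zeros in $(0,1)$. For each such zero $s_0$, there are values $d_{0,n}<d$ at which*
$$\frac{d-d_{0,n}}n\to\frac{1-s_0}{s_0},\qquad \hat\rho_n\to-\frac{(1-s_0)^2}{1+s_0^2},\qquad Z_1,Z_2\to-\infty .$$

**Proof.** See Appendix 3. ∎

**Remark 1.** Fix $\alpha\le1/2$. By Theorem 1, the value $d_0=d-1$ is accepted with probability tending to one. With probability tending to one, the accepted values of $d_0$ therefore do not form a half-line. An upward search over all real $d_0$ that stops at the first rejection needs a prior lower bound on $d$.

## 6 Concluding remarks and discussion

The question of this paper was the following.

> **At a given sample size, is $d=d_0$ least favorable for the $F$-$DF$ test?**

At any fixed level $\alpha\le1/2$, the answer is yes once $n$ is large, with no approximation error. The answer changes at the level $\alpha^*_{n,i}$. We close with three comments on scope.

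- The failure comes from values of $d-d_0$ of order $\sqrt{n\log n}$, far beyond those met in economic data. Restricting the null to $d_0\le d\le d_0+D$ removes it, by Theorem 2.
- The explicit bound $n\ge130$ is proved for $Z_1$ only. For $Z_2$, our argument gives no numerical sample size.
- By scale invariance, Theorems 1 to 3 hold for any spherically symmetric $u$ with $P(u=0)=0$. Other innovations, lagged differences and deterministic terms are not covered.

## Appendix 1: Proof of Theorem 1

### Part 1: $\delta\ge1$

Put $N=n-1$, $m=N+\delta$, $q_j=j/(j+\delta)$ and $q=q_N$. For $0\le j,k\le N$, define
$$P_j(k)=\frac{\pi_{j-k}(1+\delta)}{\pi_j(1+\delta)},\qquad p_j(k)=\frac{\pi_{j-k}(\delta)}{\pi_j(1+\delta)}.$$
Then $p_j$ is a probability vector with $p_j(0)=1-q_j$. Its tail sums are $P_j(k)=q_jq_{j-1}\cdots q_{j-k+1}$ for $k\le j$.

Let $J$ be an auxiliary random index on $\{0,\dots,N\}$ with probabilities $w_j\propto\pi_j(1+\delta)^2$. Rescale the series so that $z:=x_n$ has variance one. Then
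$$x_{n-k}=\sum_j\sqrt{w_j}\,P_j(k)u_{n-j},\qquad \eta_{n-k}=\sum_j\sqrt{w_j}\,p_j(k)u_{n-j}.$$
With $\bar P=EP_J$ and $\bar p=Ep_J$, the time-reversed series are
$$x=z\bar P+\chi,\quad \chi=\sum_j\sqrt{w_j}(P_j-\bar P)u_{n-j};\qquad \eta=z\bar p+\zeta,\quad \zeta=\sum_j\sqrt{w_j}(p_j-\bar p)u_{n-j}.\tag{A1}$$
The pair $(\chi,\zeta)$ is independent of $z$, and $v:=E\|\zeta\|^2\le E\|p_J-p_N\|^2$.

For $k\le j$ we have $p_j(k)/p_j(0)=\prod_{l=j-k+1}^j l/(l+\delta-1)$. So this ratio is nonincreasing in $k$ and nondecreasing in $j$. In particular $\|\bar p\|^2\le\bar p(0)$, and $\Gamma:=1-\|\bar p\|^2\ge Eq_J$.

The event $\hat\rho_n<0$ reads $\Gamma z^2-2z\langle\bar p,\zeta\rangle-\|\zeta\|^2<0$. Given $\zeta$, it confines $z$ to an interval of length at most $2\|\zeta\|/\Gamma$. Hence
$$P(\hat\rho_n<0)\le\frac{\sqrt{2v/\pi}}{Eq_J}.\tag{A2}$$

Monotonicity of the ratio in $j$ gives, coordinatewise,
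$$p_j-p_N\le\frac{N-j}m\,p_j.\tag{A3}$$
Also $\langle p_j-p_N,p_N\rangle\ge0$, because $P_j\le P_N$ and $p_N$ is nonincreasing. Therefore
$$\|p_j-p_N\|^2\le\langle p_j-p_N,p_j\rangle\le\frac{N-j}m\,p_j(0)=q-q_j .$$
Thus $v\le\xi_N:=q-Eq_J$. We claim that
$$\xi_N\le\frac N{2m^2}=\frac{q^2}{2N}.\tag{A4}$$

Fix $\delta$ and let $N$ vary. The odds $\varrho_N=(1-w_N)/w_N$ satisfy $\varrho_0=0$ and $\varrho_N=q_N^2(1+\varrho_{N-1})$. Let $\tau_N=\delta^2+(2\delta+1)N=m^2-N(N-1)$. Since $N/\tau_N$ increases, induction gives $\varrho_N\le N^2/\tau_N$, that is, $1-w_N\le N^2/(m^2+N)$.

Next, $\xi_0=0$ and
$$\xi_N=(1-w_N)\Big(\xi_{N-1}+\frac\delta{m(m-1)}\Big).$$
So (A4) follows by induction from the identity
$$(m^2+N)(m-1)^2-Nm\{(N-1)m+2\delta(m-1)\}=(\delta^2-1)m(m-2)+(\delta-1)(2m-1)+m-1,$$
whose right side is nonnegative for $N\ge1$. Finally, (A2) and (A4) give
$$P(\hat\rho_n<0)\le\frac1{\sqrt{\pi N}\,(1-1/(2N))}\le\frac1{\sqrt{\pi(n-2)}}.\qquad∎$$

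### Part 2: $0<\delta\le1$

Here $10/n\le g\le1/4$. Put $\mu=g/3$. The test rejects when $Q:=\eta'(B-I)\eta<0$, where $\eta'B\eta=x_n^2+gX^2$. The matrix $B$ has positive entries. Summation by parts shows that $G=gB^{-1}$ satisfies
$$h'Gh=\sum_{t<n}(h_t-h_{t+1})^2+gh_n^2,\qquad \det G=g.\tag{A5}$$
Let $b_1\ge\dots\ge b_n$ be the eigenvalues of $B$, and let $r_+$ be the number of them exceeding $1$. Let $V_r$ be the matrix of the first $r$ orthonormal eigenvectors. The precision matrix of $\eta$ is $\Omega=(\Delta^\delta)'\Delta^\delta$.

**Lemma 2.** *If $\eta'B\eta<\|\eta\|^2$, then $\eta'\Omega\eta\ge\mu^\delta\|\eta\|^2$.*

**Proof.** Take $\|\eta\|=1$. Define $f\in\ell^2(\mathbb N_0)$ by $f_k=\eta_{n-k}$, which is zero for $k\ge n$. Let $(\nabla h)_k=h_k-h_{k+1}$ and $\mathcal N=\nabla^*\nabla$. We first show that
$$\eta'\Omega\eta\ge\langle\mathcal N^\delta f,f\rangle.\tag{A6}$$

For $\delta=1$ this is an equality. For $\delta<1$, let $a_j=\pi_j(-\delta)$, and let $\gamma_j=\sum_la_la_{l+|j|}$ be the Fourier coefficients of $|1-e^{\mathrm i\omega}|^{2\delta}$. The operator $\mathcal N$ is the discrete Laplacian on $\mathbb Z$ acting on sequences with $h_{-1-k}=h_k$. Hence
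$$\langle\mathcal N^\delta f,f\rangle=\sum_{k,l}(\gamma_{k-l}+\gamma_{k+l+1})f_kf_l,\qquad 
\eta'\Omega\eta=\sum_{k,l}\gamma_{k-l}f_kf_l-\sum_{l\ge0}\Big(\sum_ka_{k+l+1}f_k\Big)^2 .$$
Let $d\varpi(s)=\pi^{-1}\sin(\pi\delta)s^{-\delta}(1-s)^\delta ds$ on $(0,1)$. Beta integrals give, for $j\ge0$,
$$a_{j+1}=-\int s^jd\varpi,\qquad\gamma_{j+1}=-\int s^j(1-s)^\delta d\varpi,\qquad\int\frac{d\varpi(t)}{(1-t)(1-st)}=(1-s)^{\delta-1}.$$
With $\phi(s)=\sum_kf_ks^k$, the difference of the two sides of (A6) is
$$\int\phi(s)^2(1-s)^\delta d\varpi(s)-\iint\frac{\phi(s)\phi(t)}{1-st}\,d\varpi(s)\,d\varpi(t).$$
It is nonnegative, because $2\phi(s)\phi(t)\le\phi(s)^2\frac{1-s}{1-t}+\phi(t)^2\frac{1-t}{1-s}$. This proves (A6).

Now let $\nu$ be the spectral probability measure of $\mathcal N$ at $f$. For any $h\in\ell^2$, the Cauchy-Schwarz inequality and (A5) give $\langle f,h\rangle^2\le h_0^2+g^{-1}\|\nabla h\|^2$. For $s>0$,
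$$h_0^2=2\langle h,\nabla h\rangle-\|\nabla h\|^2\le s\|h\|^2+(s^{-1}-1)\|\nabla h\|^2 .$$
Put $\Lambda_s=s^{-1}+g^{-1}-1$ and $e_s=s/\Lambda_s$. Then $\langle f,h\rangle^2\le\Lambda_s\langle(\mathcal N+e_s)h,h\rangle$. Taking $h=(\mathcal N+e_s)^{-1}f$ yields
$$\int\frac{d\nu(y)}{y+e_s}\le\Lambda_s.$$
Since $0<\Lambda_s\,de_s/ds\le2$, the derivative in $s$ of $\int\log(y+e_s)\,d\nu$ is at most $2$. Integrating and using Jensen's inequality,
$$\int\log y\,d\nu\ge\int\log(y+e_s)\,d\nu-2s\ge-\log\Lambda_s-2s .$$
At $s=1/3$ we have $\Lambda_se^{2s}\le1.5\,e^{2/3}/g<3/g$. Hence $\int y^\delta d\nu\ge\exp(\delta\int\log y\,d\nu)\ge\mu^\delta$. ∎

**Lemma 3.** *For $1\le r\le r_+$, $\det(V_r'\Omega V_r)\le\mu^{\delta r}$.*

**Proof.** Let $T$ be the Toeplitz matrix with symbol $|1-e^{\mathrm i\omega}|^2$. The matrix $\Omega$ is dominated by the Toeplitz matrix $(\gamma_{k-l})$, whose symbol is the $\delta$-th power of that of $T$. The function $y^\delta$ is operator concave, so Jensen's operator inequality gives $V_r'\Omega V_r\preceq(V_r'TV_r)^\delta$. It suffices to prove $\det(V_r'TV_r)\le\mu^r$.

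We have $h'Th=h'Gh+h_1^2+(1-g)h_n^2$. Replacing $g$ by $0$ and by $1$ in (A5) bounds the eigenvalues $\theta_j=g/b_j$ of $G$:
$$4\sin^2\frac{(j-1)\pi}{2n}\le\theta_j\le4\sin^2\frac{(2j-1)\pi}{4n+2}\le\frac{(j-\frac12)^2\pi^2}{n^2}.\tag{A7}$$

*When $r=1$.* The leading unit eigenvector $h$ of $B$ is positive. It is concave, since $Gh=\theta_1h$. Comparison with its chord gives $1\ge n(h_1^2+h_n^2)/3$. So $h'Th\le\pi^2/(4n^2)+3/n\le10/(3n)\le\mu$.

*When $r\ge2$.* Write $T=G+EE'$, where $E$ is $n\times2$. Since $V_r\,\mathrm{diag}(\theta_j^{-1})V_r'\preceq G^{-1}$,
$$\frac{\det(V_r'TV_r)}{\theta_1\cdots\theta_r}\le\det(I+E'G^{-1}E)=\frac{\det T}{\det G}=\frac{n+1}g .$$
Put $M=n\sqrt g/\pi\ge\sqrt n$. By (A7) and Stirling's bound $\prod_{j\le r}(j-\frac12)\le\sqrt2\,(r/e)^r$,
$$\frac{\det(V_r'TV_r)}{\mu^r}\le\frac{2(n+1)}g\Big(\frac{3r^2}{e^2M^2}\Big)^r.\tag{A8}$$
As $\theta_{r_+}<g\le1/4$ and $M\ge11.4$, (A7) also gives $r_+\le1+1.011M\le1.1M$.

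The right side of (A8) is log-convex in real $r$, so two values need checking. At $r=2$ it is at most $514(1+1/n)(ng)^{-3}<0.52$. At $r=1.1M$ it is at most $\frac15n(n+1)2^{-1.1\sqrt n}$, which is below $0.58$ at $n=130$ and decreases afterwards. ∎

We can now finish the proof. In law, $Q=\sum_j\lambda_jz_j^2$, where the $z_j$ are i.i.d. $N(0,1)$ and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $B-I$ relative to $\Omega$. Exactly $r_+$ of them are positive. Interlacing and Lemma 3 give
$$\prod_{j\le r}\mu^\delta\lambda_j\ge\mu^{\delta r}\,\frac{\det(V_r'(B-I)V_r)}{\det(V_r'\Omega V_r)}\ge\prod_{j\le r}(b_j-1),\qquad r\le r_+.\tag{A9}$$
For $j>r_+$, apply the max-min principle on the range of $V_j$. There $Q\ge(b_j-1)\|\eta\|^2$, and Lemma 2 applies wherever $Q<0$. Therefore
$$\mu^\delta\lambda_j\ge b_j-1,\qquad j>r_+.\tag{A10}$$

We use Theorem 1 of Yu [15], applied to $\chi^2_1$ variables: for positive vectors $a$ and $a'$, if $\log a$ is majorized by $\log a'$, then $\sum a_jz_j^2$ is stochastically smaller than $\sum a_j'z_j^2$. The sums increase with each weight, so weak submajorization suffices.

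By (A9), this applies to the first $r_+$ terms. The remaining terms are independent of these, and (A10) compares them one by one. Thus $\mu^\delta Q$ is stochastically larger than $\sum_j(b_j-1)z_j^2$, which has the law of $Q$ at $\delta=0$. ∎

## Appendix 2: Proofs of Lemma 1 and Theorem 2

A probability is called *negligible* if it is $O(n^{-k})$ for every $k$. Constants $C$ do not depend on $n$ or $\delta$. For Gaussian concentration and spherical isoperimetry, see [8].

### Proof of Lemma 1

At $\delta=0$, write $x_t=\sqrt n\,W(t/n)$ for a Brownian motion $W$, and let $\|W\|$ be its $L^2[0,1]$ norm. Except with negligible probability, $|Y/\sqrt n-1|$ and $|X/n-\|W\||$ are at most $n^{-1/3}$. Put
$$p(a,y)=P\{W(1)^2+(a\|W\|^2)^{1/i}<y\}.$$
For each $\epsilon\in(0,1)$, uniformly in $0\le ng\le\log^2n$, the probability of (2.3) lies between $p(ng,1-\epsilon)$ and $p(ng,1+\epsilon)$, up to negligible terms.

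We need two classical facts (see [9]). The first is that $\log P(\|W\|^2<s)\sim-1/(8s)$ as $s\to0$. The second is the Khatri-Šidák inequality, $P(|W(1)|<s,\|W\|<t)\ge P(|W(1)|<s)P(\|W\|<t)$. Together they give $\log p(a,y)\sim-a/(8y^i)$ as $a\to\infty$.

Moreover $p(0,1)>0.68>1/2$. The rejection probability decreases in $c$, so all the assertions follow. ∎

### Part 1 of Theorem 2

We may assume $D\ge1$. A large constant $H$ is chosen in the first case below.

**When $H/\log n\le\delta\le D$.** Let $r=\lceil\log(4/\alpha_n)\rceil$, so that $r\le Cng$ and $r\le C\log n$. Take $r$ consecutive blocks of length $\ell=\lfloor(n-1)/r\rfloor$ in $\{1,\dots,n-1\}$. Let $S_k$ be $\ell^{-1/2}$ times the sum of $x_t$ over block $k$. Then $X^2\ge\sum S_k^2$.

Given the innovations preceding its block, $S_k$ has variance $\ell^{-1}\sum_{j<\ell}\pi_j(2+\delta)^2\ge C^{-1}(n/r)^{2+2\delta}$. This bounds the joint density of the $S_k$. Multiplying by the volume of a ball,
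$$P(X^2\le y)\le\big(Cy\,r^{1+2\delta}n^{-2-2\delta}\big)^{r/2}.\tag{A11}$$

Let $\delta'=\min(\delta,1/5)$. Gaussian concentration gives $Y^2\le Cn^{1+2\delta-\delta'}$, except with a probability that is negligible uniformly in $\delta$. Indeed, for $\delta\le1/5$ we have $EY^2\le Cn$ and $\|\Delta^{-\delta}\|\le Cn^{1/5}$. For $\delta\ge1/5$ we have $\|\Delta^{-\delta}\|^2\le EY^2\le Cn^{1+2\delta-2/5}$.

Rejection requires $X^2<Y^2/g$. Up to a negligible term, (A11) therefore gives, for large $n$,
$$\Pi_i(\delta)\le(Cr^{2\delta}n^{-\delta'})^{r/2}\le(Cn^{-\delta'/2})^{r/2}\le(Ce^{-H/2})^{r/2}.$$
Here $C$ does not depend on $H$. Fix $H$ so that the last bound is at most $e^{-r}\le\alpha_n/4$.

**When $0<\delta\le H/\log n$.** Write $\Delta^{-\delta}=e^{\delta K}$, where $K=\sum_{j\ge1}L^j/j$. Since $\|K\|\le1+\log n$, we have $\|e^{\pm\delta K}\|\le C$. Hold $u$ fixed, and let dots denote derivatives in $\delta$.

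Put $\psi(\delta)=n^{-\delta-1/2}x_n$. For $\delta\in[0,1]$, the coefficient of $u_{n-j}$ in $\psi$ is $O(n^{-1/2})$. The first two derivatives of its logarithm are $\log((j+1)/n)+O(1)$ and $O(1)$. So $\dot\psi$ and $\ddot\psi$ have bounded variances. It follows that $\sup|\dot\psi|\le|\dot\psi(0)|+\int_0^1|\ddot\psi|$ has sub-Gaussian tails, uniformly in $n$. Also $E\|Ku\|^2\le2n$.

Hence, outside one event of negligible probability $\epsilon_n$,
$$\|u\|\ge\sqrt n/2,\qquad\|Ku\|\le2\sqrt n,\qquad\sup|\dot\psi|\le(\log n)^{2/3}.$$
These bounds imply $Y\ge\sqrt n/C$ and $|\dot Y|\le\|e^{\delta K}Ku\|\le CY$ throughout our range of $\delta$.

Write $F=U+V$ for the two terms in (2.3), and suppose $1/2\le F\le2$. Since $\dot x_n=x_n\log n+n^{\delta+1/2}\dot\psi$,
$$\dot U\ge2U\log n-C(\log n)^{2/3}.$$
Let $\nu$ be the periodogram of $Lx$, normalized to a probability measure. By Jensen's inequality and $|x_{n-1}|\le(1+\sqrt2)Y$,
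$$\frac{\dot X}X=-\int\log|1-e^{\mathrm i\omega}|\,d\nu\ge-\frac12\log\frac{\sum_{t<n}\eta_t^2+x_{n-1}^2}{X^2}\ge\frac12\log\frac{X^2}{7Y^2}=\frac12\log\frac{V^i}{7g}.$$
By Lemma 1, $\log(1/g)\ge\frac23\log n$ for large $n$. As $V\log V$ is bounded below, we get $\dot V\ge\frac13V\log n-C$.

Thus $\dot F\ge1$ whenever $1/2\le F\le2$. So $F(0)\ge1-\delta$ implies $F(\delta)\ge1$. With $\Phi(y)=P(F(0)<y)$, this shows that
$$\Pi_i(\delta)\le\Phi(1-\delta)+\epsilon_n .$$

Now $F(0)$ is an $n^2$-Lipschitz function of the uniform point $u/\|u\|$ on the unit sphere. By isoperimetry, a subset of the sphere with probability $p\le1/2$ has boundary measure at least $p$. So $\log\Phi$ increases at rate at least $n^{-2}$ on $y\le1$, wherever it is finite. Therefore
$$\Pi_i(\delta)\le\alpha_ne^{-\delta/n^2}+\epsilon_n\le\alpha_n-\tfrac14\delta n^{-A-2}\qquad\text{if }\delta\ge\delta_1:=n^{-A-5}.\tag{A12}$$

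It remains to treat $0<\delta<\delta_1$. Since $\det e^{\delta K}=1$, the first two $\delta$-derivatives of the log-density of $\eta$ are $\langle u,Ku\rangle$ and $-\|Ku\|^2-\langle u,K^2u\rangle$. Hence $|\Pi_i''|\le Cn\log^2n\le n^2$. By (A12) and the mean value theorem, $\Pi_i'\le-\frac14n^{-A-2}$ at some point of $[0,\delta_1]$. On all of that interval, then, $\Pi_i'\le-\frac14n^{-A-2}+n^{-A-3}<0$. ∎

### Part 2 of Theorem 2

We return to the notation and scaling of (A1), with $\delta\ge2$.

**Step 1: a global bound.** For $j\ge1$ and $0\le k\le j$, direct calculation gives
$$P_j(k)-P_{j-1}(k)=\frac kj\,p_j(k),\qquad p_j(k)-p_{j-1}(k)=\frac{k\delta-j}{j}\cdot\frac{p_j(k)}{j-k+\delta-1}.\tag{A13}$$
The last fraction equals $\pi_{j-k}(\delta-1)/\{(\delta-1)\pi_j(1+\delta)\}$, which is nonincreasing in $k$. Moreover $k\pi_{j-k}(\delta-1)\le\pi_{j-1}(\delta)$ and $p_j(1)/j=q_j-q_{j-1}$. Therefore
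$$-(q_j-q_{j-1})\le p_j(k)-p_{j-1}(k)\le2(q_j-q_{j-1}).$$

It follows that $\|p_N-p_j\|_\infty\le2(q-q_j)$. By (A3), $\|p_N-p_j\|_1\le2(N-j)/m$, and so $0\le P_N-P_j\le(N-j)/m$. Also $\sum_kP_j(k)=1+j/(1+\delta)$. Using $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$,
$$\|p_N-p_j\|^2\le\frac{4\delta(N-j)^2}{m^2(j+\delta)},\qquad\|P_N-P_j\|^2\le\frac{(N-j)^2}{N\delta}.\tag{A14}$$
Since $w_{j-1}=q_j^2w_j$, (A4) gives $w_N=1-Eq_J^2\le2(1-Eq_J)\le3\delta/m$. The same recursion then gives
$$\frac{w_j}{j+\delta}\le\frac{3\delta}{m^2}\,q^{N-j}.\tag{A15}$$
Summing (A14) against the weights yields $v\le24q^2/(N\delta)$. By (A2) and (A4),
$$\Pi_i(\delta)\le C(n\delta)^{-1/2}.\tag{A16}$$

**Step 2: a rank-one approximation.** Suppose $\delta\to\infty$ and $b:=\delta/N\to0$. Put $\lambda=1/(4\sqrt{N\delta})$. Let $e$ and $f$ be the unit vectors proportional to $((bk-1)e^{-bk})_k$ and $(bke^{-bk})_k$. Each of these two sequences has squared norm asymptotic to $1/(4b)$. We claim that, in mean square,
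$$\zeta/\lambda=z'e+o(1),\qquad b\chi/\lambda=z'f+o(1),\tag{A17}$$
where $z'$ is standard normal and independent of $z$.

Let $S=b(N-J)$. The ratio $w_{N-k}/w_N$ is at most $q^{2k}$, and it is asymptotic to $e^{-2bk}$ when $bk$ is bounded. So $S$ converges, with all its moments, to an exponential variable of rate $2$. In particular $\mathrm{Var}\,S\to1/4$.

Consider indices $j$ with $b(N-j)$ bounded, so that $j\sim N$. Then $p_j(k)\sim be^{-bk}$ for bounded $bk$. Both $p_j(k)$ and $Np_j(k)/(j-k+\delta-1)$ are at most $Cbe^{-bk/2}$ for all $k\le j$, because their successive ratios are at most $N/(N+\delta-2)$. Dominated convergence in (A13) gives, in norm and uniformly in these $j$,
$$p_j-p_{j-1}=2\lambda b\,(e+o(1)),\qquad P_j-P_{j-1}=2\lambda\,(f+o(1)).$$
Summing over $j$, we obtain, for bounded $S$,
$$(p_N-p_J)/\lambda=2Se+o(1),\qquad b(P_N-P_J)/\lambda=2Sf+o(1).$$
By (A14) and (A15), the squared norms of the left sides are uniformly integrable. Both relations therefore hold in mean square. Centering them and substituting in (A1) proves (A17), with $z'=\sum_j\sqrt{w_j}(j-EJ)u_{n-j}/\sqrt{\mathrm{Var}\,J}$.

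We also have $\|\bar p\|^2\le1-Eq_J\le2b$, $\sum_{k\ge1}\bar P(k)^2\le\sum_{k\ge1}q^k=1/b$ and $\chi(0)=0$. Hence
$$\big|Y-\|\zeta\|\big|\le|z|\sqrt{2b},\qquad\big|X-\|\chi\|\big|\le|z|/\sqrt b.\tag{A18}$$
In particular, for large $n$, rejection implies $|z|<Y\le2\|\zeta\|$.

**Step 3: conclusion.** Put $s=\delta_n/(n\sqrt g)$, so that $\sqrt{n\delta_n}=ng^{1/4}\sqrt s$. By passing to subsequences, we may assume $s\to s_0\in[0,\infty]$. If $s_0<\infty$, then $b\sim s\sqrt g\to0$ and Step 2 applies.

*When $s_0=\infty$.* By (A16), $ng^{1/4}\Pi_i\le Cs^{-1/2}\to0$.

*When $0<s_0<\infty$.* Condition on $z=\lambda y$. By (A17) and (A18), both $Y/\lambda$ and $bX/\lambda$ equal $|z'|+o_p(1)$. So $F$ converges in law to $y^2/z'^2+s_0^{-2/i}$. The conditional rejection probability is at most $P(2\|\zeta\|>\lambda|y|)\le\min(1,C/y^2)$. By dominated convergence,
$$\frac{\Pi_i}\lambda\to\frac1{\sqrt{2\pi}}\int P\{y^2<z'^2(1-s_0^{-2/i})\}\,dy=\frac2\pi\sqrt{(1-s_0^{-2/i})_+}\,.$$
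This is (4.2).

*When $s_0=0$.* Let $z''$ be $\langle f,\chi\rangle$ divided by its standard deviation, which is asymptotic to $\lambda/b$. On rejection, (2.3) and (A18) give $\|\chi\|\le2\|\zeta\|(g^{-1/2}+b^{-1/2})$. Hence $|z''|\le\theta\|\zeta\|/\lambda$, where $\theta=C(s+\sqrt b)\to0$.

Write $\zeta=z''h+\zeta'$, with $h$ nonrandom and $z,z'',\zeta'$ independent. Then $\|h\|^2+E\|\zeta'\|^2=v\le2\lambda^2$. Rejection thus implies $\|\zeta\|\le2\|\zeta'\|$. It follows that $|z|\le4\|\zeta'\|$ and $|z''|\le2\theta\|\zeta'\|/\lambda$. Conditioning on $\zeta'$ gives $\Pi_i\le C\theta\lambda$. Therefore $ng^{1/4}\Pi_i\le C(\sqrt s+g^{1/4})\to0$. ∎

## Appendix 3: Proof of Theorem 4

The variable $\mathcal U(s)$ is centered Gaussian, and its variance tends to infinity as $s\uparrow1$. The tail events $\{\limsup\mathcal U=+\infty\}$ and $\{\liminf\mathcal U=-\infty\}$ thus have probability at least $1/2$, and hence probability one. So there are infinitely many zeros.

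Bulinskaya's lemma [1] states that a $C^1$ process with bounded one-dimensional densities almost surely has no multiple zero. Fix a realization for which all the zeros are simple and $u_l=O(l)$.

Put $\mathcal U_j=\sum_lP_j(l)u_{l+1}$. In the original scale,
$$x_{n-k}=\pi_N(1+\delta)\,P_N(k)\,\mathcal U_{N-k}.$$
If $q=N/(N+\delta)\to s\in(0,1)$, then $\mathcal U_N\to\mathcal U(s)$ by dominated convergence. Since $\mathcal U$ changes sign at $s_0$, the intermediate value theorem provides $\delta_n$ such that $q\to s_0$ and $\mathcal U_N=0$ for all large $n$. Set $d_{0,n}=d-\delta_n$.

By (A13),
$$N(\mathcal U_j-\mathcal U_{j-1})=\frac Nj\sum_{l\ge1}l\,p_j(l)u_{l+1}.$$
This is bounded uniformly in $j$ and $n$, because $(N/j)p_j(l)\le(N/\delta)q^{l-1}$. For fixed $N-j$, it converges to $c_0=(1-s_0)s_0\,\mathcal U'(s_0)\ne0$. Hence
$$\big(Nx_{n-k}/\pi_N(1+\delta_n)\big)_{k\ge0}\longrightarrow-c_0\,(ks_0^k)_{k\ge0}\quad\text{in }\ell^2 .$$
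It follows that
$$1+\hat\rho_n\to\frac{\sum_kk(k+1)s_0^{2k+1}}{\sum_kk^2s_0^{2k}}=\frac{2s_0}{1+s_0^2}.$$
Since $x_n=0$, (2.2) gives $R=-\sqrt{-\hat\rho_n/2}$. Both statistics therefore tend to $-\infty$. ∎
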